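\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}[1]{\|#1\|_{\circ}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The exact stepsize threshold of the entropic PDHG method:\\
$4/3$ for matrix games and $1$ for general composite problems}
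\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With quadratic proximal terms, the classical stepsize condition $\tau\sigma\|K\|^2\le1$ of the primal-dual hybrid gradient (PDHG) method can be relaxed to $\tau\sigma\|K\|^2<4/3$. We study whether this survives for Bregman proximal terms. For matrix games with entropy kernels it does, and the resulting condition is exact for each matrix $K$. The iterates converge to a saddle point for all linear terms and all positive starting points if and only if $\tau\sigma\osc{K}^2\le4/3$, where $\osc K=\frac14\max|K_{ij}-K_{ij'}-K_{i'j}+K_{i'j'}|$. The proof rests on a new inequality for exponential tilts of a probability vector. That inequality also yields an ergodic $O(1/t)$ rate up to $4/3$ for any strongly convex dual kernel and any convex dual term, provided that the primal kernel is the entropy on a product of simplices and the primal term is linear plus a nonnegative multiple of the entropy. In general, however, the constant $1$ cannot be improved. Whenever $\tau\sigma>1$, we construct a problem with $|K_{ij}|\le1$ and piecewise linear convex terms on which the entropic method cycles and its averages converge to a point that is not a saddle point. We also construct smooth strongly convex kernels for which the method cycles on a purely bilinear problem in $\R^3\times\R^3$ with $\|K\|\le1$.
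\end{abstract}

\section{Introduction}

We are concerned with the saddle point problem
\begin{equation}\label{PD}\tag{PD}
\min_{x\in\X}\max_{y\in\Y}\ \Lcal(x,y):=f(x)+\ip{Kx}{y}-g^*(y),
\end{equation}
where $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are closed convex sets, $K\in\R^{m\times n}$, and $f$ and $g^*$ are proper closed convex functions. A basic instance is the matrix game
\begin{equation}\label{MG}\tag{MG}
\min_{x\in\Delta_n}\max_{y\in\Delta_m}\ \ip{c}{x}+\ip{Kx}{y}-\ip{b}{y},
\end{equation}
where $\Delta_n$ is the unit simplex. The primal-dual hybrid gradient (PDHG) method \cite{CP11} is adapted to the geometry of $\X$ and $\Y$ by choosing two convex kernels $\varphi$ and $\psi$ and using their Bregman distances $D_\varphi$ and $D_\psi$ as proximal terms \cite{CP16}.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Bregman PDHG procedure for \eqref{PD}:} Fix $\tau,\sigma>0$ and compute, for $k=0,1,\ldots$,
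\begin{equation}\label{alg}
\left\{
\begin{aligned}
x^{k+1}&=\argmin_{x\in\X}\ f(x)+\ip{Kx}{y^k}+\tau^{-1}D_\varphi(x,x^k),\\
y^{k+1}&=\argmin_{y\in\Y}\ g^*(y)-\ip{K(2x^{k+1}-x^k)}{y}+\sigma^{-1}D_\psi(y,y^k).
\end{aligned}\right.
\end{equation}
\end{minipage}}
\medskip

Quadratic kernels give the preconditioned PDHG. When both kernels are the entropy on a simplex, we call \eqref{alg} the \emph{entropic PDHG}. For \eqref{MG} it consists of the two entrywise updates
\begin{equation}\label{mw}
x^{k+1}\propto x^k e^{-\tau(c+K^\tran y^k)},\qquad
y^{k+1}\propto y^k e^{\sigma(K(2x^{k+1}-x^k)-b)}.
\end{equation}

Suppose that the kernels are $1$-strongly convex for two norms, and let $\|K\|$ be the corresponding norm of the bilinear form. In the entropic case this is $\max_{i,j}|K_{ij}|$. Chambolle and Pock \cite{CP16} proved an ergodic $O(1/t)$ rate for \eqref{alg} under the condition
\begin{equation}\label{cond1}
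\tau\sigma\|K\|^2\le1.
\end{equation}
The later analyses of Darbon and Langlois \cite{DL} and of Jiang and Vandenberghe \cite{JV} use conditions of the same type.

For Euclidean kernels, \eqref{cond1} is not the limit. It was relaxed to $\tau\sigma\|K\|^2<4/3$ in \cite{HMXY,JZH,LY}. Ma, Cai, Jiang and Han \cite{MCJH} obtained the constant $4/3$ for general quadratic kernels, through an equivalence with the indefinite proximal ADMM, and showed that it is tight. Other extrapolation parameters are treated in \cite{BUG,U}, again with Euclidean kernels. These arguments exploit the fact that a proximal map is firmly nonexpansive for one fixed inner product, a property that the updates in \eqref{mw} do not have. In particular, the matrix games in the experiments of \cite{MCJH} are solved with Euclidean projections. This leaves the following question: \emph{is $4/3$ a feature of quadratic proximal terms only, or is it also the threshold of the Bregman PDHG?}

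The answer depends on the problem class, even when the kernels are fixed to be entropies. Our contributions are as follows.

Firstly, we determine the threshold on matrix games. Define
\[
\osc K:=\tfrac14\max_{i,i',j,j'}|K_{ij}-K_{ij'}-K_{i'j}+K_{i'j'}|\ \le\ \max_{i,j}|K_{ij}|.
\]
For each $K$, the iterates \eqref{mw} converge to a saddle point for all $b$, $c$ and all positive starting points if and only if
\begin{equation}\label{cond43}
\tau\sigma\osc K^2\le\frac43 ;
\end{equation}
see Theorems \ref{thm:conv} and \ref{thm:tight}. The ratio $\tau/\sigma$ is arbitrary, and the saddle point need not be unique. Equality is allowed in \eqref{cond43}, whereas the Euclidean method may diverge at equality \cite{MCJH}. The main tool is an inequality for exponential tilts of a probability vector (Lemma \ref{lem:key}), which appears to be new.

Secondly, we prove an ergodic $O(1/t)$ rate up to the same constant when only the primal side is special (Theorem \ref{thm:rate}). Here $\varphi$ is the entropy on a product of simplices and $f$ is linear plus a nonnegative multiple of $\varphi$. The strongly convex kernel $\psi$ and the function $g^*$ are arbitrary.

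Thirdly, we prove that the constant in \eqref{cond1} is optimal for the general method. For every pair of stepsizes with $\tau\sigma>1$ we give two counter-examples with $\|K\|\le1$. In the first, $f=g^*=0$ and the kernels are smooth and strongly convex on $\R^3$ (Theorem \ref{thm:kernels}). Thus the result on matrix games cannot be derived from strong convexity of the kernels alone. In the second, both kernels are entropies, $f$ and $g^*$ are piecewise linear, and even the averaged iterates fail (Theorem \ref{thm:composite}). The dimension of the second example depends on $\tau\sigma$.

We are not aware of earlier work that determines either threshold. Our counter-examples use the idea of prescribing a cycle on roots of unity and then interpolating a convex function, which we take from Goujaud, Taylor and Dieuleveut \cite{GTD}. Treating the kernel as part of a worst-case instance follows Dragomir et al.\ \cite{DTAB}. The ingredients added here are the superposition of a slow rotation and an oscillation of period two, and the use of coordinates of very small mass to transfer the cycle to the entropy.

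Section \ref{S2} collects notation and known facts. Section \ref{S3} proves the tilt inequality and derives the convergence, the tightness of \eqref{cond43} and the rate. Section \ref{S4} turns to other kernels and to nonlinear terms, and contains the counter-examples. Section \ref{S5} concludes.

\section{Notations and Preliminaries}\label{S2}

A kernel $\psi$ is a continuous convex function on $\Y$ that is differentiable on the relative interior of $\Y$, and $D_\psi(y,y')=\psi(y)-\psi(y')-\ip{\nabla\psi(y')}{y-y'}$. We call it $1$-strongly convex for a norm $\|\cdot\|$ if $D_\psi(y,y')\ge\frac12\|y-y'\|^2$. As usual, we assume that the starting point lies in the relative interior of $\X\times\Y$ and that the subproblems in \eqref{alg} have solutions there. The latter is automatic for \eqref{mw} and in our counter-examples. The averaged iterates are $\bar x^t=\frac1t\sum_{k=1}^tx^k$ and $\bar y^t=\frac1t\sum_{k=1}^ty^k$.

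The entropy is $\sum_jx_j\log x_j$, and its Bregman distance on the simplex is $\KL(x,x')=\sum_jx_j\log(x_j/x'_j)$. Products, quotients, exponentials and logarithms of vectors are entrywise. For $u\in\R^n$ put $\osc u=\frac12(\max_ju_j-\min_ju_j)$. A vector with zero sum and unit $\ell_1$ norm is a convex combination of vectors $\frac12(e_i-e_{i'})$, where the $e_i$ are the coordinate vectors. Hence, for $x,x'\in\Delta_n$ and $y,y'\in\Delta_m$,
\begin{equation}\label{dualnorm}
|\ip{x-x'}{u}|\le\|x-x'\|_1\osc u,\qquad \osc{K^\tran(y-y')}\le\osc K\|y-y'\|_1 .
\end{equation}

For a positive $\mu\in\Delta_n$ we write $\E_\mu u=\ip\mu u$ and define the centered cumulant function and the exponential tilt by
\[
\Lambda_\mu(u)=\log\E_\mu e^u-\E_\mu u,\qquad \mu_a=\frac{\mu e^a}{\E_\mu e^a}.
\]
The function $\Lambda_\mu$ is convex and does not change when a constant is added to $u$. We use the following standard facts, in which
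\[
q(r):=\frac1r-1+\log r\ \ge0\qquad(r>0).
\]
Note that $q(1)=q'(1)=0$ and that $q$ increases on $[1,\infty)$.

\begin{lemma}\label{lem:facts}
Let $\mu,\nu\in\Delta_n$ with $\mu$ positive, and let $u,a\in\R^n$. Then
\begin{gather}
0\le\Lambda_\mu(u)\le\tfrac12\osc u^2,\label{hoeffding}\\
\ip{\nu-\mu}{u}\le\KL(\nu,\mu)+\Lambda_\mu(u),\label{gibbs}\\
\KL(\nu,\mu)\ge\tfrac12\|\nu-\mu\|_1^2+\tfrac1{36}\|\nu-\mu\|_1^4,\label{pinsker}\\
\Lambda_\mu(-a)=\min_{C>0}\E_\mu\,q(e^a/C).\label{varq}
\end{gather}
\end{lemma}

\begin{proof}
The first two are Hoeffding's lemma \cite{H} and the Gibbs variational inequality. The third is a classical refinement of Pinsker's inequality. To see it, let $\mathcal A=\{j:\nu_j>\mu_j\}$, $s=2\mu(\mathcal A)-1$ and $t=2\nu(\mathcal A)-1$, so that $t-s=\|\nu-\mu\|_1$. By the log-sum inequality,
\[
\KL(\nu,\mu)\ge\int_s^t\frac{t-\xi}{1-\xi^2}\,d\xi\ge\int_s^t(t-\xi)(1+\xi^2)\,d\xi\ge\frac{(t-s)^2}2+\frac{(t-s)^4}{36}.
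\]
In \eqref{varq} the minimum is attained at $C=1/\E_\mu e^{-a}$.
\end{proof}

Below, $(x,y)$ denotes any point of $\X\times\Y$ at which $f$ and $g^*$ are finite. We set
\begin{align*}
G_k(x,y)&=\Lcal(x^k,y)-\Lcal(x,y^k),\\
E_k(x,y)&=\tau^{-1}D_\varphi(x,x^k)+\sigma^{-1}D_\psi(y,y^k)-\ip{K(x-x^k)}{y-y^k},
\end{align*}
and we abbreviate
\begin{equation}\label{du}
d^k=x^{k+1}-x^k,\qquad u^k=\tau K^\tran(y^{k+1}-y^k).
\end{equation}
The next estimate is the starting point of the analysis in \cite{CP16}. It holds for all stepsizes.

\begin{lemma}\label{lem:basic}
The iterates of \eqref{alg} satisfy
\begin{equation}\label{basic}
G_{k+1}\le E_k-E_{k+1}+\frac1\tau\Big(\ip{d^k}{u^k}-D_\varphi(x^{k+1},x^k)\Big)-\frac1\sigma D_\psi(y^{k+1},y^k).
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions and the three-point identity for Bregman distances give
\begin{align*}
f(x^{k+1})-f(x)\le{}&\ip{K(x-x^{k+1})}{y^k}\\
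&+\tau^{-1}\big(D_\varphi(x,x^k)-D_\varphi(x,x^{k+1})-D_\varphi(x^{k+1},x^k)\big),\\
g^*(y^{k+1})-g^*(y)\le{}&-\ip{K(x^{k+1}+d^k)}{y-y^{k+1}}\\
&+\sigma^{-1}\big(D_\psi(y,y^k)-D_\psi(y,y^{k+1})-D_\psi(y^{k+1},y^k)\big).
\end{align*}
Sum these and add $\ip{Kx^{k+1}}{y}-\ip{Kx}{y^{k+1}}$ to both sides. The bilinear terms on the right combine to
$\ip{K(x-x^{k+1})}{y-y^{k+1}}-\ip{K(x-x^k)}{y-y^k}+\tau^{-1}\ip{d^k}{u^k}$.
\end{proof}

\section{The Entropic PDHG and its Convergence}\label{S3}

Beyond \eqref{cond1}, the last two terms of \eqref{basic} can have a positive sum. We compensate for this by adding a term to $E_k$. If $x^{k+1}$ is the tilt of $x^k$ by $a$, the added term is $\frac1{2\tau}\Lambda_{x^k}(-a)$. It measures the relative entropy between $x^k$ and its tilt in the \emph{opposite} direction, a point that the algorithm does not compute. Section \ref{S31} proves the inequality that makes this choice work. Sections \ref{S32}--\ref{S34} draw the consequences.

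\subsection{An Inequality for Exponential Tilts}\label{S31}

\begin{lemma}\label{lem:key}
For every positive $\mu\in\Delta_n$ and all $a,u\in\R^n$,
\begin{equation}\label{key}
\Lambda_\mu(u)+\ip{\mu_a-\mu}{u}\le\frac34\osc u^2+\KL(\mu_a,\mu)+\Lambda_\mu(-a).
\end{equation}
\end{lemma}

Inequalities \eqref{hoeffding} and \eqref{gibbs} give \eqref{key} with $1$ in place of $3/4$. The constant $3/4$ is optimal, as one sees from $\mu=(\frac12,\frac12)$, $u=2a=(\delta,-\delta)$ and $\delta\to0$.

We first treat two coordinates. Let $\mu\propto(e^p,e^{-p})$, $u=(\delta,-\delta)$ and $a=(h,-h)$. Then $\Lambda_\mu(u)=\lambda_p(\delta)$, where
\[
\lambda_p(t):=\log\cosh(p+t)-\log\cosh p-t\tanh p\ \ge0.
\]
The right side of \eqref{key} minus its left side equals
\begin{align}
F(p,\delta,h)&:=\tfrac34\delta^2-2\lambda_p(\delta)+\lambda_{p+h}(\delta-h)+\lambda_p(-h)\label{F1}\\
&\phantom{:}=\tfrac34\delta^2+\log\frac{\cosh p\,\cosh(p-h)}{\cosh(p+\delta)\cosh(p+h)}+(2\delta+h)\tanh p-(\delta-h)\tanh(p+h).\label{F2}
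\end{align}

\begin{lemma}\label{lem:two}
$F(p,\delta,h)\ge0$ for all $p,h\in\R$ and $\delta\ge0$.
\end{lemma}

\begin{proof}
Suppose that $F$ takes a value $F_0<0$. We show that $F$ then has a critical point with $\delta>0$, and that no such point exists.

\emph{Step 1: existence of a critical point.} On the closed set $\{\delta\ge0,\ F\le F_0\}$, formula \eqref{F1} gives
\[
\tfrac34\delta^2+\lambda_p(-h)+|F_0|\le2\lambda_p(\delta)\le4\delta .
\]
Thus $\delta$ is bounded and bounded away from zero. For bounded $\delta$, $\lambda_p(\delta)\to0$ uniformly as $|p|\to\infty$, so $p$ is bounded. For bounded $p$, $\lambda_p(-h)\to\infty$ uniformly as $|h|\to\infty$, so $h$ is bounded. Hence $F$ attains its minimum at a point with $\delta>0$, where $\nabla F=0$.

\emph{Step 2: the critical point equations.} At this point put
\begin{gather*}
A=\tanh(p+\delta)-\tanh p,\qquad B=\tanh(p+h)-\tanh p,\qquad D=\tanh p-\tanh(p-h),\\
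z=-\tanh p,\qquad w=1-z^2,\qquad w_1=1-\tanh^2(p+h)=1-(B-z)^2 .
\end{gather*}
Differentiating \eqref{F2} in $\delta$, $h$ and $p$ yields
\begin{equation}\label{crit}
A+B=\tfrac32\delta,\qquad D=(\delta-h)w_1,\qquad (2\delta+h)w=A+B+D+(\delta-h)w_1 .
\end{equation}
By the second equation, $h$ and $\delta-h$ have the same sign. Therefore $0<h<\delta$, $0<B<A$ and $D>0$. Inserting the first two equations in the third, with $2\delta+h=3\delta-D/w_1$, we get
\begin{equation}\label{crit2}
\tfrac32\delta(1-2z^2)=D\,(2+w/w_1).
\end{equation}
In particular $z^2<\frac12$. The addition formula for $\tanh$ gives $B/D=1+2zB/w$.

Let $\theta=1-A/\delta$ and $\alpha=A/2>0$. The first equation of \eqref{crit} reads $B=\frac12\delta(1+2\theta)$. Thus $\theta<\frac14$, because $B<A$, and
\begin{equation}\label{rho}
B=\rho\alpha\quad\text{with}\quad\rho=\frac{1+2\theta}{1-\theta}.
\end{equation}
Moreover $\delta=\int_{-z}^{A-z}(1-\xi^2)^{-1}d\xi$, and the mean of $\xi^2$ on this interval is $(\alpha-z)^2+\alpha^2/3$. Jensen's inequality for $t\mapsto(1-t)^{-1}$ therefore gives
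\begin{equation}\label{theta}
\theta\ge(\alpha-z)^2+\tfrac13\alpha^2>0 .
\end{equation}

\emph{Step 3: reduction to a quadratic form.} Divide \eqref{crit2} by $D$ and use $1/w_1\ge1+(B-z)^2$. This gives
\[
\frac{3(1-2z^2)}{1+2\theta}\Big(1+\frac{2zB}w\Big)\ge3-z^2+w(B-z)^2 .
\]
With $\kappa=w/(1-2z^2)$, this is the same as
\[
6zB\ge5\kappa z^2+2\theta(2\kappa+\kappa w)+(1+2\theta)\kappa w(B-z)^2 .
\]
Since $\kappa\ge1+z^2+2z^4$ and $\kappa w\ge1+z^4$, it follows that
\[
6zB\ge6\theta+(5+4\theta)z^2+5(1+2\theta)z^4+(1+2\theta)(B-z)^2 .
\]
Set
\[
c_0=\frac{6-8\theta}{1+2\theta}>0,\qquad c_1=5+24\theta,\qquad c_2=1+2\theta .
\]
From $5c_2z^4\ge20\theta z^2-20\theta^2/c_2$ we obtain $6zB\ge c_0\theta+c_1z^2+c_2(B-z)^2$. By \eqref{rho} and \eqref{theta},
\begin{equation}\label{form}
\big(\tfrac43c_0+c_2\rho^2\big)\alpha^2-2\big(c_0+(c_2+3)\rho\big)\alpha z+(c_0+c_1+c_2)z^2\le0 .
\end{equation}

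\emph{Step 4: the form is positive definite.} Its diagonal coefficients are positive, and its determinant is
\[
\mathcal D=\frac{(6-8\theta)^2}{3(1+2\theta)^2}+\frac{4(6-8\theta)(6+26\theta)}{3(1+2\theta)}-\frac{2(6-8\theta)(4+2\theta)}{1-\theta}+\frac{(1+2\theta)^2}{(1-\theta)^2}(48\theta^2+14\theta-4).
\]
Clearing denominators,
\begin{align*}
3(1+2\theta)^2(1-\theta)^2\mathcal D
={}&24-102\theta-324\theta^2+1408\theta^3+7552\theta^4+3232\theta^5+2304\theta^6\\
={}&(80\theta^2-3)^2+22\theta(8\theta-1)^2+(508\theta^2-124\theta+15)\\
&+1152\theta^4+3232\theta^5+2304\theta^6 .
\end{align*}
This is positive for $\theta>0$, since $124^2<4\cdot508\cdot15$. As $\alpha>0$, this contradicts \eqref{form}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\delta=\osc u$. After adding a constant, $u\in[-\delta,\delta]^n$. The quantity
\[
T:=\Lambda_\mu(u)+\ip{\mu_a-\mu}{u}-\tfrac34\delta^2
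\]
is convex in $u$ for fixed $\delta$. It is therefore enough to bound it when $u=\delta$ on a set $\mathcal A$ and $u=-\delta$ on its complement. We may assume $\varepsilon:=\mu(\mathcal A)\in(0,1)$, since otherwise $T\le0$. Let $r=\mu_a/\mu$. By \eqref{varq}, we must show that
\begin{equation}\label{goal}
T\le\E_\mu\big[r\log r+q(r/C)\big]\qquad\text{for every }C>0 .
\end{equation}
Let $\bar r$ be obtained from $r$ by averaging with respect to $\mu$ on $\mathcal A$ and on its complement. The quantity $T$ depends on $r$ only through $\bar r$. Hence Lemma \ref{lem:two} and \eqref{varq} give
\begin{equation}\label{coarse}
T\le\E_\mu\big[\bar r\log\bar r+q(\bar r/C')\big]\qquad\text{for every }C'>0 .
\end{equation}
The function $r\mapsto r\log r+q(r/C)$ has second derivative $(r^2-r+2C)/r^3$. It is thus convex when $C\ge\frac18$, and in that case \eqref{goal} follows from \eqref{coarse} and Jensen's inequality.

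Now let $C<\frac18$. Then $q(r/C)\ge q(\max\{8r,1\})$. The function $r\log r+q(\max\{8r,1\})$ is continuously differentiable and piecewise convex, hence convex. So the right side of \eqref{goal} is at least
\begin{equation}\label{lower}
\E_\mu\big[\bar r\log\bar r+q(\max\{8\bar r,1\})\big]\ \ge0 .
\end{equation}
If $\bar r\ge\frac18$ everywhere, we conclude by \eqref{coarse} with $C'=\frac18$. If $\bar r<\frac18$ on $\mathcal A$, then $\ip{\mu_a-\mu}u\le0$, and $T\le0$ by \eqref{hoeffding}.

It remains to consider $\bar r<\frac18$ on the complement of $\mathcal A$. Then $8\bar r>1+7/\varepsilon=:e^{R_0}$ on $\mathcal A$, so \eqref{lower} is at least $\E_\mu[\bar r\log\bar r]+\varepsilon q(e^{R_0})$. Put $R=2\delta$. By \eqref{gibbs} with $\nu=\mu\bar r$, it suffices to prove
\begin{equation}\label{last}
W:=2\Lambda_\mu(u)-\tfrac34\delta^2=2\log(1-\varepsilon+\varepsilon e^R)-2\varepsilon R-\tfrac3{16}R^2\ \le\ \varepsilon q(e^{R_0}).
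\end{equation}
If $R\le R_0$, Lemma \ref{lem:two} with $h=\delta$ and \eqref{varq} with $C=e^{-\delta}$ give
$W\le\Lambda_\mu(-u)\le\varepsilon q(e^R)\le\varepsilon q(e^{R_0})$.
If $R>R_0$, then $1-\varepsilon+\varepsilon e^R\le8e^{R-R_0}\le\frac87\varepsilon e^R$. Maximizing the resulting quadratic in $R$, we find
\[
W\le J_1(\varepsilon):=2\log\frac{8\varepsilon}7+\frac{16}3(1-\varepsilon)^2,
\qquad\text{while}\qquad
\varepsilon q(e^{R_0})\ge J_2(\varepsilon):=\varepsilon\Big(\log\frac7\varepsilon-1\Big).
\]
The critical points of $J_1$ are $\frac14$ (a local maximum) and $\frac34$ (a local minimum). Hence $J_1\le\max\{J_1(\frac14),J_1(1)\}=3-2\log\frac72<\frac12$ on $(0,1]$. The concave function $J_2$ exceeds $\frac12$ at $\frac15$ and at $1$, so $J_1<J_2$ on $[\frac15,1]$. On $(0,\frac15]$ the function $J_1$ is concave, with $J_1(\frac16)=\frac{100}{27}-2\log\frac{21}4<0.39$ and $J_1'(\frac16)=\frac{28}9$. On that interval, therefore,
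\[
J_1(\varepsilon)\le0.39+\tfrac{28}9\big(\varepsilon-\tfrac16\big)\le\tfrac52\varepsilon\le(\log35-1)\varepsilon\le J_2(\varepsilon).
\]
This proves \eqref{last} and the lemma.
\end{proof}

\subsection{Global Convergence}\label{S32}

The descent estimate needs structure on the primal side only.

\begin{assumption}\label{ass}
The set $\X$ is a product of $s$ simplices, $\varphi$ is the entropy, and $f(x)=\ip cx+\varrho\,\varphi(x)$ with $\varrho\ge0$. The kernel $\psi$ is $1$-strongly convex for a norm $\|\cdot\|$, and
\[
\osc{K^\tran(y-y')}\le L\|y-y'\|\qquad\text{for all }y,y'\in\Y .
\]
Here $\osc\cdot^2$, $\KL$ and $\Lambda$ are extended to $\X$ by summing over the $s$ blocks.
\end{assumption}

By \eqref{dualnorm} and \eqref{pinsker}, iteration \eqref{mw} satisfies Assumption \ref{ass} with $s=1$, $\varrho=0$, $\|\cdot\|=\|\cdot\|_1$ and $L=\osc K$. Recalling \eqref{du}, define
\begin{gather*}
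a^k=\log x^{k+1}-\log x^k,\qquad S_k=\Lambda_{x^k}(-a^k),\qquad V_k(x,y)=E_k(x,y)+\frac{S_k}{2\tau},\\
N_k=\tfrac34\osc{u^k}^2+\KL(x^{k+1},x^k)+S_k-\Lambda_{x^k}(u^k)-\ip{d^k}{u^k}.
\end{gather*}
Lemma \ref{lem:key}, applied to each block, says that $N_k\ge0$.

\begin{lemma}\label{lem:descent}
Under Assumption \ref{ass}, if $\tau\sigma L^2\le4/3$, then
\begin{equation}\label{descent}
G_{k+1}+\frac{N_k}{2\tau}+\frac1\sigma\Big(D_\psi(y^{k+1},y^k)-\frac12\|y^{k+1}-y^k\|^2\Big)\le V_k-V_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant on each block, $(1+\tau\varrho)\log x^{k+1}=\log x^k-\tau(c+K^\tran y^k)$. Subtracting two consecutive relations gives $a^{k+1}=(a^k-u^k)/(1+\tau\varrho)$, again up to such constants. The function $\Lambda_{x^{k+1}}$ is convex, nonnegative and zero at the origin, and $x^{k+1}e^{-a^k}=x^k$. Therefore
\[
S_{k+1}\le\Lambda_{x^{k+1}}(u^k-a^k)=\Lambda_{x^k}(u^k)-\ip{d^k}{u^k}+\KL(x^{k+1},x^k).
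\]
Eliminating $\Lambda_{x^k}(u^k)$ by the definition of $N_k$, we obtain
\begin{equation}\label{38}
\ip{d^k}{u^k}-\KL(x^{k+1},x^k)\le\tfrac12(S_k-S_{k+1})-\tfrac12N_k+\tfrac38\osc{u^k}^2 .
\end{equation}
Insert this in \eqref{basic} and use
$\frac3{8\tau}\osc{u^k}^2\le\frac38\tau L^2\|y^{k+1}-y^k\|^2\le\frac1{2\sigma}\|y^{k+1}-y^k\|^2$.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that \eqref{cond43} holds. Then, for all $b$, $c$ and every positive $(x^0,y^0)\in\Delta_n\times\Delta_m$, the sequence generated by \eqref{mw} converges to a saddle point of \eqref{MG}.
\end{theorem}

\begin{proof}
Cluster points may lie on the boundary of the simplices. We handle them through a saddle point of maximal support, a device familiar from the study of optimistic multiplicative weights; see \cite{HAM}.

By the Goldman--Tucker theorem \cite{GT}, there is a strictly complementary saddle point $(x^\star,y^\star)$. That is, the support $I$ of $x^\star$ is exactly the set of minimal entries of $c+K^\tran y^\star$, and the support $J$ of $y^\star$ is exactly the set of maximal entries of $Kx^\star-b$. Put $m_k=\sum_{j\notin I}x^k_j+\sum_{i\notin J}y^k_i$. For any $(x,y)$,
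\begin{equation}\label{Glin}
G_k(x,y)=\ip{c+K^\tran y}{x^k-x}+\ip{b-Kx}{y^k-y}.
\end{equation}
Hence $G_k(x^\star,y^\star)\ge\gamma m_k$ for some $\gamma>0$. Also $V_k\ge-4\osc K$ by \eqref{dualnorm}. Summing \eqref{descent} at $(x^\star,y^\star)$ and using \eqref{pinsker} gives
\[
\sum_km_k<\infty,\qquad\sum_kN_k<\infty,\qquad\sum_k\|y^{k+1}-y^k\|_1^4<\infty .
\]
Thus $u^k\to0$. By \eqref{dualnorm} and \eqref{hoeffding}, $N_k\ge\KL(x^{k+1},x^k)+S_k-2\osc{u^k}$, so $d^k\to0$ and $S_k\to0$. Since $V_k(x^\star,y^\star)$ is nonincreasing, $\KL(x^\star,x^k)$ and $\KL(y^\star,y^k)$ are bounded. So the entries of $x^k$ on $I$ and of $y^k$ on $J$ stay bounded away from zero.

Let $(\hat x,\hat y)$ be a cluster point. Its supports are exactly $I$ and $J$. The increments of $\log x^k$ on $I$ and of $\log y^k$ on $J$ tend to zero, so \eqref{mw} shows that
\begin{equation}\label{equal}
c+K^\tran\hat y\ \text{ is constant on }I,\qquad K\hat x-b\ \text{ is constant on }J .
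\end{equation}
By \eqref{Glin}, $|G_k(\hat x,\hat y)|\le C m_k$ for a constant $C$. Then \eqref{descent} gives $V_{k+1}(\hat x,\hat y)\le V_k(\hat x,\hat y)+Cm_{k+1}$, and $V_k(\hat x,\hat y)$ converges. Its limit is zero, as one sees along a subsequence tending to $(\hat x,\hat y)$. If $(\tilde x,\tilde y)$ is another cluster point, it follows that
\[
\tau^{-1}\KL(\hat x,\tilde x)+\sigma^{-1}\KL(\hat y,\tilde y)=\ip{\hat x-\tilde x}{K^\tran(\hat y-\tilde y)}.
\]
The right side vanishes, because both cluster points satisfy \eqref{equal}. Hence the whole sequence converges to $(\hat x,\hat y)$.

Finally, any limit of \eqref{mw} from a positive starting point is a saddle point, whatever the stepsizes. Indeed, let $\hat x_j>0$ and let $l$ be any index. The sequence $\log(x^k_l/x^k_j)$ is bounded above, and its increments tend to $\tau[(c+K^\tran\hat y)_j-(c+K^\tran\hat y)_l]$. This limit must be nonpositive. So $\hat x$ minimizes $\Lcal(\cdot,\hat y)$, and in the same way $\hat y$ maximizes $\Lcal(\hat x,\cdot)$.
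\end{proof}

\subsection{Tightness of Condition \eqref{cond43}}\label{S33}

The scalar example of \cite{LY,MCJH} occurs as a linearization inside every matrix. Consequently \eqref{cond43} is sharp for each individual $K$.

\begin{theorem}\label{thm:tight}
Let $K$, $\tau$ and $\sigma$ satisfy $\tau\sigma\osc K^2>4/3$. Then there are $b$ and $c$ such that \eqref{MG} has a unique saddle point and \eqref{mw} fails to converge from almost every starting point.
\end{theorem}

\begin{proof}
Choose indices with $\kappa:=\frac14(K_{ij}-K_{ij'}-K_{i'j}+K_{i'j'})=\osc K$. Put $x^\star=\frac12(e_j+e_{j'})$, $y^\star=\frac12(e_i+e_{i'})$ and
\[
c=-K^\tran y^\star+\sum_{l\ne j,j'}e_l,\qquad b=Kx^\star+\sum_{l\ne i,i'}e_l .
\]
Then $(x^\star,y^\star)$ is a saddle point. If $(\hat x,\hat y)$ is a saddle point, so is $(\hat x,y^\star)$. Hence $\hat x$ is supported on $\{j,j'\}$ and $(K\hat x-b)_i=(K\hat x-b)_{i'}$. Since $\kappa\ne0$, this forces $\hat x=x^\star$. Likewise $\hat y=y^\star$.

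The iteration map $\Phi$ of \eqref{mw} is real analytic on a neighborhood of $\Delta_n\times\Delta_m$ in its affine hull. It preserves the face on which $(x^\star,y^\star)$ lies, so its Jacobian at that point is block triangular. The eigenvalues transversal to the face are $e^{-\tau}$ and $e^{-\sigma}$. In the coordinates $(x_j-x_{j'},\,y_i-y_{i'})$, the block along the face is
\[
\begin{pmatrix}1&-\tau\kappa\\ \sigma\kappa&1-2\tau\sigma\kappa^2\end{pmatrix}.
\]
Its determinant is $1-\tau\sigma\kappa^2\neq0$, and its characteristic polynomial takes the value $4-3\tau\sigma\kappa^2<0$ at $-1$. So $\Phi$ is a local diffeomorphism with an eigenvalue below $-1$.

By the center-stable manifold theorem \cite[Theorem III.7]{S}, the points whose forward orbit stays in a small neighborhood of $(x^\star,y^\star)$ lie on a $C^1$ submanifold of positive codimension, which is a null set. The Jacobian determinant of $\Phi$ is analytic and not identically zero, so preimages of null sets under $\Phi$ are null. Hence the starting points whose orbits converge to $(x^\star,y^\star)$ form a null set. By the last paragraph of the proof of Theorem \ref{thm:conv}, an orbit from a positive starting point has no other possible limit.
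\end{proof}

\subsection{Sublinear Convergence Rate}\label{S34}

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass}, if $\tau\sigma L^2\le4/3$, then for all $t\ge1$ and all $(x,y)$,
\begin{equation}\label{rate}
\Lcal(\bar x^t,y)-\Lcal(x,\bar y^t)\le\frac{V_0(x,y)+2s\sigma L^2}{t}.
\end{equation}
For \eqref{mw} with uniform starting points and under \eqref{cond43},
\begin{equation}\label{rateMG}
\max_y\Lcal(\bar x^t,y)-\min_x\Lcal(x,\bar y^t)\le\frac1t\Big(\frac{\log n}\tau+\frac{\log m}\sigma+8\osc K+\frac\tau4\osc{c+K^\tran y^0}^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{descent} and convexity, $t\,(\Lcal(\bar x^t,y)-\Lcal(x,\bar y^t))\le\sum_{k=1}^tG_k\le V_0-V_t$. Applying \eqref{dualnorm} to each block, we have
\[
V_t\ge\frac1{2\sigma}\|y-y^t\|^2-2\sqrt s\,L\|y-y^t\|\ge-2s\sigma L^2,
\]
which proves \eqref{rate}. For \eqref{rateMG}, bound each of the bilinear terms in $V_0$ and $V_t$ by $4\osc K$, and use $S_0\le\frac12\tau^2\osc{c+K^\tran y^0}^2$, which follows from \eqref{hoeffding}.
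\end{proof}

\begin{remark}
Assumption \ref{ass} concerns the variable that is extrapolated. If it is the dual side that has this structure, one applies \eqref{alg} to $\min_y\max_x-\Lcal(x,y)$, and Theorem \ref{thm:rate} holds for that version of the method.
\end{remark}

\section{Revisit on the Choices of the Kernels and of $f$ and $g^*$}\label{S4}

Assumption \ref{ass} restricts both $\varphi$ and $f$. Section \ref{S41} notes that $f$ may be arbitrary when $\varphi$ is quadratic. Sections \ref{S42} and \ref{S43} show that, for the entropic result, neither restriction can simply be dropped.

\subsection{Quadratic $\varphi$ and Arbitrary $\psi$}\label{S41}

The next statement is a short adaptation of the Euclidean arguments \cite{HMXY,LY,MCJH}. We include it because it shows where they use linear structure.

\begin{proposition}\label{prop:quad}
Let $\X=\R^n$ and $\varphi=\frac12\|\cdot\|_M^2$, where $\|x\|_M^2=\ip x{Mx}$ and $M\succ0$. Let $\psi$ be $1$-strongly convex for $\|\cdot\|$, let $\Y$ have finite diameter $d_\Y$, and let $\|K^\tran(y-y')\|_{M^{-1}}\le L\|y-y'\|$ on $\Y$. If $\tau\sigma L^2\le4/3$, then for any $f$ and $g^*$,
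\[
\Lcal(\bar x^t,y)-\Lcal(x,\bar y^t)\le\frac1t\Big(E_0(x,y)+\frac{\|d^0\|_M^2}{4\tau}+\frac{\tau L^2d_\Y^2}2\Big).
\]
\end{proposition}

\begin{proof}
The proximal map is nonexpansive for $\|\cdot\|_M$, so $\|d^{k+1}\|_M\le\|d^k-M^{-1}u^k\|_M$. Hence
\[
\ip{d^k}{u^k}-\tfrac12\|d^k\|_M^2+\tfrac14\big(\|d^{k+1}\|_M^2-\|d^k\|_M^2\big)\le\tfrac38\|u^k\|_{M^{-1}}^2-\tfrac12\|d^k-\tfrac12M^{-1}u^k\|_M^2 .
\]
This takes the place of \eqref{38}. Insert it in \eqref{basic}, sum over $k$, and use $E_t\ge-\frac12\tau L^2d_\Y^2$.
\end{proof}

\subsection{General Smooth Kernels and $f=g^*=0$}\label{S42}

For the rest of the section, fix $\tau,\sigma>0$ with $\tau\sigma>1$. Choose $h_0\in(0,1)$ so close to $1$ that $\rho_0>1$, where
\[
h_1=\frac{1-h_0}2,\qquad H=\mathrm{diag}(h_0,h_1,h_1),\qquad\rho_0=h_0\sqrt{\tau\sigma},\qquad\rho_1=h_1\sqrt{\tau\sigma}.
\]
For sequences $\xi_k,\eta_k\in\R^3$, let
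\begin{equation}\label{resid}
\alpha_k=\xi_k-\xi_{k-1}+\tau H\eta_{k-1},\qquad\beta_k=\eta_k-\eta_{k-1}-\sigma H(2\xi_k-\xi_{k-1})
\end{equation}
be their residuals in the Euclidean PDHG recursion for $\ip{H\xi}\eta$. We first find periodic sequences whose residuals satisfy a family of sign conditions. The residuals will then be absorbed either by the kernels or by $f$ and $g^*$.

\begin{lemma}\label{lem:cycle}
There are an even $N\ge4$, nonconstant $N$-periodic sequences $\xi_k,\eta_k\in\R^3$ with mean zero, and numbers $d_x,d_y>0$ such that, for every $l\in\mathbb Z$, the sums
\begin{equation}\label{sums}
\sum_{k=l+1}^{l+t}\big(\ip{\alpha_k}{\xi_k-\xi_l}+d_x\big)\qquad\text{and}\qquad\sum_{k=l+1}^{l+t}\big(\ip{\beta_k}{\eta_k-\eta_l}+d_y\big)
\end{equation}
are negative for $1\le t\le N-1$ and zero for $t=N$.
\end{lemma}

\begin{proof}
Identify $\R^3$ with $\R\times\mathbb C$. For a large even $N$, put $\vartheta=2\pi/N$, $\zeta=e^{\im\vartheta}$, $R=N^{3/4}$, $\chi=-\im-\rho_0/(\rho_1R^2)$ and
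\[
\xi_k=\sqrt\tau\,\big((-1)^k,\ R\zeta^k\big),\qquad\eta_k=\sqrt\sigma\,\big((-1)^k,\ R\chi\zeta^{k+1}\big).
\]
With $j=k-l$, both $\tau^{-1}\ip{\alpha_k}{\xi_k-\xi_l}$ and $\sigma^{-1}\ip{\beta_k}{\eta_k-\eta_l}$ have the form
\[
A\big(1-(-1)^j\big)+B(1-\cos j\vartheta)-C\sin j\vartheta
\]
with real $A$, $B$, $C$. In the two cases these are given, respectively, by
\begin{align*}
A&=2-\rho_0,& B-\im C&=R^2\big(\rho_1\chi+1-\zeta^{-1}\big),\\
A&=2-3\rho_0,& B-\im C&=R^2\big(-\rho_1\bar\chi\,(1-(1-\zeta^{-1})^2)+|\chi|^2(1-\zeta^{-1})\big).
\end{align*}
As $N\to\infty$, we have $R^2\vartheta^2\to0$ and $R^2\vartheta\to\infty$. Thus $B\to-\rho_0$ in the first case and $B\to\rho_0$ in the second. In both cases
\[
d:=-(A+B)\to2\rho_0-2>0,\qquad C\sin\vartheta\to+\infty .
\]
Take $d_x=\tau d$ in the first case and $d_y=\sigma d$ in the second. Up to the factor $\tau$ or $\sigma$, the sum in \eqref{sums} is then
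\[
-\sum_{j=1}^t\big(A(-1)^j+B\cos j\vartheta\big)-C\sum_{j=1}^t\sin j\vartheta .
\]
It equals $0$ for $t=N$ and $-d$ for $t=N-1$. For $1\le t\le N-2$, let $t'=\min\{t,N-1-t\}$, so that $1\le t'\le N/2-1$. Sums over a full period vanish, so the first sum has modulus at most $(|A|+|B|)(t'+1)$. Moreover $\sum_{j\le t}\sin j\vartheta=\sum_{j\le t'}\sin j\vartheta\ge t'\sin\vartheta$. The whole expression is at most $t'(2|A|+2|B|-C\sin\vartheta)$, which is negative for large $N$.
\end{proof}

In this construction the oscillation of period two produces the surplus $2\rho_0-2$. The slow rotation enforces the sign conditions at a cost $O(R^2\vartheta^2)$, which tends to zero.

\begin{theorem}\label{thm:kernels}
Let $\tau\sigma>1$. There are a nonsingular diagonal $K\in\R^{3\times3}$ of spectral norm at most $1$ and $C^\infty$ kernels $\varphi,\psi$ on $\R^3$, with bounded Hessians satisfying $\nabla^2\varphi,\nabla^2\psi\succeq I$, such that \eqref{alg} applied to $\min_x\max_y\ip{Kx}y$ has a nonconstant periodic orbit.
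\end{theorem}

\begin{proof}
Take $K=H$ and the sequences of Lemma \ref{lem:cycle}. Since $\alpha_k$ has mean zero, there is a periodic sequence $p_k$ with $p_k-p_{k-1}=-\alpha_k$. Define numbers $v_k$ by $v_0=0$ and $v_k-v_{k-1}=\ip{p_{k-1}}{\xi_k-\xi_{k-1}}+d_x$, and put
\[
P_{l,k}=v_l-v_k-\ip{p_k}{\xi_l-\xi_k}.
\]
Then $P_{l,l}=0$ and $P_{l,k}-P_{l,k-1}=-\ip{\alpha_k}{\xi_k-\xi_l}-d_x$. By Lemma \ref{lem:cycle}, $P_{l,l+N}=0$, so $v_k$ is periodic, and $P_{l,k}>0$ whenever $k\not\equiv l \pmod N$.

It follows that the convex Lipschitz function $\max_k\{v_k+\ip{p_k}{x-\xi_k}\}$ is affine with gradient $p_l$ near each $\xi_l$. Let $\varphi_0$ be its convolution with a smooth probability density supported in a sufficiently small ball around the origin. Then $\varphi_0$ is convex and $C^\infty$, its Hessian is bounded, and $\nabla\varphi_0(\xi_l)=p_l$. For $\varphi=\frac12\|\cdot\|_2^2+\varphi_0$, definition \eqref{resid} gives
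\[
\nabla\varphi(\xi_k)-\nabla\varphi(\xi_{k-1})=-\tau H\eta_{k-1}.
\]
The same construction with $\eta_k$, $\beta_k$ and $d_y$ yields a kernel $\psi$ with $\nabla\psi(\eta_k)-\nabla\psi(\eta_{k-1})=\sigma H(2\xi_k-\xi_{k-1})$. These are the optimality conditions of \eqref{alg}.
\end{proof}

\subsection{Entropy Kernels and Piecewise Linear $f$ and $g^*$}\label{S43}

We now keep the entropy kernels and place the residuals in $f$ and $g^*$. A coordinate of very small mass has almost no effect on the bilinear term. Its logarithm, however, can vary so much that it makes a prescribed contribution to the subgradient inequalities. We use one such coordinate for each point of the cycle.

\begin{theorem}\label{thm:composite}
Let $\tau\sigma>1$. There are $n$, a matrix $K\in\R^{n\times n}$ with $\max_{i,j}|K_{ij}|=1$, and finite piecewise linear convex functions $f$ and $g^*$ on $\X=\Y=\Delta_n$ with the following property. The entropic PDHG has a nonconstant periodic orbit of positive vectors, and along this orbit $(\bar x^t,\bar y^t)$ converges to a point that is not a saddle point of \eqref{PD}.
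\end{theorem}

\begin{proof}
Take the sequences of Lemma \ref{lem:cycle}. Indices $j,k,l$ are read modulo $N$.

\emph{Step 1: embedding in $\Delta_8$.} Index eight coordinates by $\omega\in\{-1,1\}^3$. For small $\varepsilon>0$ set
\[
K^0_{\omega'\omega}=\ip{\omega'}{H\omega},\qquad x_k(\omega)=\tfrac18\big(1+\varepsilon\ip{\xi_k}\omega\big),\qquad y_k(\omega)=\tfrac18\big(1+\varepsilon\ip{\eta_k}\omega\big).
\]
Then $\max|K^0_{\omega'\omega}|=h_0+2h_1=1$. The vector $\Gamma^0_k=\log x_k-\log x_{k-1}+\tau(K^0)^\tran y_{k-1}$ has entries $\varepsilon\ip{\alpha_k}\omega+O(\varepsilon^2)$. Therefore
\[
C_{k,l}:=\ip{\Gamma^0_k}{x_k-x_l}=\varepsilon^2\ip{\alpha_k}{\xi_k-\xi_l}+O(\varepsilon^3).
\]
The corresponding formula on the dual side involves $\log y_k-\log y_{k-1}-\sigma K^0(2x_k-x_{k-1})$ and $\beta_k$. By Lemma \ref{lem:cycle}, we can fix $\varepsilon$ so small that
\[
Q_{l,t}:=-\sum_{k=l+1}^{l+t}\big(C_{k,l}+\varepsilon^2d_x\big)>0\qquad\text{for all $l$ and }1\le t\le N-1,
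\]
and so that the same holds on the dual side. Choose $0<\gamma<\min\{\varepsilon^2d_x,\min_lQ_{l,N-1}\}$ and define
\[
P_{l,l}=0,\qquad P_{l,l+t}=Q_{l,t}\quad(1\le t\le N-2),\qquad P_{l,l-1}=\gamma .
\]
For $k\ne l$ we then have $P_{l,k}>0$ and
\begin{equation}\label{margin}
C_{k,l}+P_{l,k}-P_{l,k-1}+P_{k,k-1}\le\gamma-\varepsilon^2d_x<0 .
\end{equation}

\emph{Step 2: adding $N$ coordinates.} Let $n=8+N$, and let $K$ be $K^0$ padded with zeros. For small $\epsilon_1>0$ define $z_k\in\R^N$ and the positive vector $X_k\in\Delta_n$ by
\[
z_k(j)=\epsilon_1\exp(-P_{j,k}/\epsilon_1),\qquad X_k=\big((1-\|z_k\|_1)\,x_k,\ z_k\big).
\]
Define $Y_k$ in the same way from the dual data, and put
\[
\Gamma_k=\log X_k-\log X_{k-1}+\tau K^\tran Y_{k-1}.
\]
The entry of $\Gamma_k$ at the $j$th new coordinate is $(P_{j,k-1}-P_{j,k})/\epsilon_1$. As $\epsilon_1\to0$, the first eight entries of $\Gamma_k$ tend to $\Gamma_k^0$, while $z_k(j)/\epsilon_1$ tends to $1$ if $j=k$ and to $0$ otherwise. Hence, for $k\ne l$, the inner product $\ip{\Gamma_k}{X_k-X_l}$ tends to the left side of \eqref{margin}. Fix $\epsilon_1$ so small that
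\begin{equation}\label{strict}
\ip{\Gamma_k}{X_k-X_l}<0\qquad\text{for all }k\ne l,
\end{equation}
and so that the same holds for $Y_k$ and $\Gamma_k'=\log Y_k-\log Y_{k-1}-\sigma K(2X_k-X_{k-1})$.

\emph{Step 3: the functions.} Set
\[
f_0(x)=\tau^{-1}\max_k\ip{\Gamma_k}{X_k-x},\qquad g^*(y)=\sigma^{-1}\max_k\ip{\Gamma_k'}{Y_k-y}.
\]
By \eqref{strict}, $f_0(X_k)=0$ and $f_0$ is affine near $X_k$ with gradient $-\Gamma_k/\tau$. Thus
\[
\nabla f_0(X_k)+K^\tran Y_{k-1}+\tau^{-1}(\log X_k-\log X_{k-1})=0 .
\]
So $X_k$ is the unique solution of the primal subproblem at $(X_{k-1},Y_{k-1})$. In the same way $Y_k$ solves the dual subproblem. Hence $(X_k,Y_k)$ is a periodic orbit, and it is nonconstant by \eqref{strict}.

\emph{Step 4: the averages.} They converge to the mean $(\bar X,\bar Y)$ of the orbit, and $f_0(\bar X)<0$ by \eqref{strict}. For $\epsilon_2>0$ let
\[
f(x)=\max\{f_0(x),\ \epsilon_2(\ip{e_1}{x}-1)\}.
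\]
The new affine piece is negative at every $X_k$. So $f=f_0$ near these points, and the orbit is unchanged. For small $\epsilon_2$, the new piece is the only active one at $\bar X$. Since $\bar X$ is positive, $(\bar X,\bar Y)$ can then be a saddle point only if $\epsilon_2e_1+K^\tran\bar Y$ is a constant vector. This happens for at most one value of $\epsilon_2$, and we choose another.
\end{proof}

Under \eqref{cond1} the duality gap of the averages tends to zero on every such problem \cite{CP16}. Theorem \ref{thm:composite} therefore shows that $1$ is the exact dimension-independent threshold of the entropic PDHG for general $f$ and $g^*$.

\section{Conclusions}\label{S5}

For the Bregman PDHG, the constants $1$ and $4/3$ are both exact, for different problem classes. On matrix games the entropic method converges for all linear terms and positive starting points precisely when $\tau\sigma\osc K^2\le4/3$. Its ergodic rate extends to arbitrary dual terms and strongly convex dual kernels under Assumption \ref{ass}. With general kernels, or with entropy kernels and general convex terms on both sides, cycles occur as soon as the classical constant $1$ is exceeded.

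We have not determined the threshold of the entropic method when $g^*$ is linear but the extrapolated variable carries a general convex term. Nor do we know how the composite threshold behaves in a fixed dimension. It would also be useful to know whether Lemma \ref{lem:key} holds for the von Neumann entropy, which would carry Theorem \ref{thm:rate} over to games on density matrices.

\end{document}
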